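# On the Worst-Case Size of Knapsack Formulations with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 0/1-knapsack set is described by one inequality, whose coefficients may be large. This article studies how many inequalities are needed in the original space if all left-hand side coefficients must be integers of absolute value at most $c$. For $n$ items and $c\le 2^{n^{1-\varepsilon}}$, with $\varepsilon>0$ fixed, we show that the worst-case number is $2^n/(nc)^{\Theta(1)}$. Thus, for polynomially bounded coefficients, cutting off the infeasible points one by one is worst-case optimal up to a polynomial factor. For $c\le 2^{n^{1/2-\varepsilon}}$, every knapsack set has a formulation with $O(2^n\log^3(2c)/c)$ inequalities. Moreover, we separate consecutive coefficient bounds. Whenever $\log c=o(n\log n)$, some knapsack set with weights at most $c+1$ needs $2^{n-o(n)}$ inequalities with coefficients at most $c$, and this range of $c$ is best possible. An exponential gap between $c$ and $c+1$ persists up to $c=n^{(1/2-\delta)n}$, for every fixed $\delta>0$ and large $n$.

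## 1 Introduction

Consider a knapsack set
$$X^{a,\beta}=\{x\in\{0,1\}^n : a^\top x\le\beta\},$$
where $a\in\mathbb Z^n_{>0}$ and $\beta\in\mathbb Z$. Large weights $a_i$ cause numerical difficulties, so one would like to replace the knapsack constraint by inequalities in the same variables with coefficients in $\{-c,\dots,c\}$. This is always possible with at most $2^n$ no-good cuts. Let $K(n,c)$ be the number of inequalities needed in the worst case.

For $c=1$, minimum formulations are given by strong covers, see Wolsey [17]. Hojny, Lüthen, and Pfetsch [8] used this fact to show that weights in $\{1,2\}$ can force exponentially many ternary inequalities. They also asked for lower bound techniques that take coefficient bounds into account, which the hiding sets of Kaibel and Weltge [9] do not. Hojny [6] then found knapsack sets that need exponentially many inequalities or exponentially large coefficients, and he treated strong formulations in [7].

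Related questions arise for threshold circuits. A single inequality never needs coefficients beyond $n^{(1/2+o(1))n}$, see Muroga et al. [11], and this is tight by Håstad [5] and Alon and Vũ [2]. Binary linear systems of nearly optimal order whose solution has a prescribed denominator are constructed in [18]. Chen et al. [3] proved exponential lower bounds for simulating one weighted gate by monotone majority circuits of bounded depth. To our knowledge, these works determine neither the order of $K(n,c)$ nor whether raising a general bound $c$ by one can save many inequalities.

This article addresses both questions. First, we show that
$$K(n,c)=\frac{2^n}{(nc)^{\Theta(1)}}\qquad\text{for } c\le 2^{n^{1-\varepsilon}},$$
where the implied constants depend only on $\varepsilon>0$ (Corollary 11). The lower bound holds for all $c$ and uses random weights. The upper bound rests on a dichotomy: either few binary points are close to the knapsack hyperplane, or a large group of weights is close to the span of a lattice of small determinant.

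Second, we prove a strict hierarchy. If $\log c=o(n\log n)$, then one inequality with coefficients at most $c+1$ can require $2^{n-o(n)}$ inequalities with coefficients at most $c$ (Theorem 16). In particular, the above formula fails for $c=2^n$. For fixed $\delta>0$ and large $n$, the gap remains exponential for every $c\le n^{(1/2-\delta)n}$ (Theorem 19). Both ranges are optimal in the sense made precise below.

Note that all results concern the original space. With additional variables, large coefficients can be avoided at polynomial cost [8, 9]. Furthermore, our hard instances are obtained by probabilistic arguments.

Section 2 fixes notation and gives a basic upper bound. Section 3 contains the bounds on $K(n,c)$, and Section 4 separates consecutive coefficient bounds.

## 2 Basics of Formulations with Bounded Coefficients

Logarithms have base 2. We write $[n]=\{1,\dots,n\}$, $\chi^C$ for the characteristic vector of $C$, and $x_P$ for the restriction of $x$ to $P$. Lattices need not have full rank, and $\det\{0\}=1$. We also use the notation $X^{a,\beta}$ for arbitrary $a\in\mathbb Z^n$.

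**Definition 1.** Let $c\in\mathbb Z_{>0}$. A *$c$-formulation* of $X\subseteq\{0,1\}^n$ is a system $Ax\le b$ with $A\in\{-c,\dots,c\}^{m\times n}$ and $b\in\mathbb R^m$ whose binary solutions form $X$. The least possible $m$ is denoted by $\operatorname{rc}_c(X)$, and $K(n,c)$ is the maximum of $\operatorname{rc}_c(X)$ over all knapsack sets with $n$ items.

Thus, the $2n$ box constraints are not counted. By rounding down, we always assume $b$ to be integral. The minimal cover inequalities form a 1-formulation of a knapsack set, so Sperner's theorem gives
$$K(n,c)\le\binom{n}{\lfloor n/2\rfloor}\le \frac{2^n}{\sqrt n}.\tag{1}$$

**Observation 2.** *Let $n'\le n$ and $a\in\mathbb Z^{n'}$ with $\|a\|_\infty\le c+1$. Then some knapsack set $X$ with $n$ items and weights in $[c+1]$ satisfies $\operatorname{rc}_c(X)\ge\operatorname{rc}_c(X^{a,\beta})$.*

*Proof.* Complement the variables of negative weight, delete those of weight zero, and add items of weight one. None of these steps decreases $\operatorname{rc}_c$. ∎

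The next lemma combines the classical determinant bound, cf. [11], with enumeration.

**Lemma 3.** *Let $S\subseteq[n]$ have size $s$, let $M\subseteq\mathbb Z^S$ be a lattice of rank $\kappa$, and let $\alpha\in\mathbb R^n$ with $\alpha_S\in\operatorname{span}M$. If $c\ge(s+1)^{(\kappa+3)/2}\det M$, then for every $\beta\in\mathbb R$ the set $\{x\in\{0,1\}^n:\alpha^\top x\le\beta\}$ has a $c$-formulation with $2^{n-s}$ inequalities.*

*Proof.* Fix the variables outside $S$ to a binary vector $z$. This leaves an inequality $\alpha_S^\top x\le\beta'$. Consider the cone of all $(w,\omega)\in\operatorname{span}M\times\mathbb R$ with $w^\top x\le\omega$ for its binary solutions $x$ and $w^\top x\ge\omega$ for all other $x\in\{0,1\}^S$. This cone is pointed. Hence $(\alpha_S,\beta')$ is a positive combination of at most $\kappa+1$ extreme rays.

The line through each ray is cut out of $\operatorname{span}(M\times\mathbb Z)$ by $\kappa$ hyperplanes with integral normals of length at most $\sqrt{s+1}$. Intersecting an integer lattice with such a hyperplane multiplies its determinant by at most this length. So each ray contains a non-zero integer vector of length at most $(s+1)^{\kappa/2}\det M$.

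The sum $(w,\omega)$ of these vectors has $\|(w,\omega)\|_1\le c$. It satisfies strictly every constraint of the cone that $(\alpha_S,\beta')$ satisfies strictly, so both inequalities have the same binary solutions. Finally,
$$w^\top x_S\le\omega+c\,\|x_{[n]\setminus S}-z\|_1$$
is linear on the cube and holds whenever $x_{[n]\setminus S}\neq z$. We take this inequality for every $z$. ∎

The choice $M=\mathbb Z^S$ shows that
$$K(n,c)\le2^{n-s}\qquad\text{if } s\le n\text{ and } c\ge(s+1)^{(s+3)/2}.\tag{2}$$
For growing $c$, this saves only a factor $c^{o(1)}$ over $2^n$.

## 3 The Trade-Off Between Size and Coefficients

### 3.1 A Lower Bound via Random Weights

Let $n\ge2$ and $W:=nc+1$. For $w\in\{-c,\dots,c\}^n$ and $P\subseteq[n]$, the *$w$-value* $w_P^\top z$ of $z\in\{0,1\}^P$ takes at most $W$ values. Given weights $a$, we call $z$ *light* if it minimizes $a_P^\top z$ among all points of $\{0,1\}^P$ with the same $w$-value. Restrictions of light points are light.

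Given distinct indices $i_1,\dots,i_s$, we call position $j$ a *tie* if two light points on $\{i_1,\dots,i_j\}$ have the same $w$-value and differ in coordinate $i_j$. The following lemma adapts the isolation argument of Mulmuley et al. [10].

**Lemma 4.** *Let $A=(18nc)^2W$. At least half of all $a\in[A]^n$ have the following property: for every $w\in\{-c,\dots,c\}^n$ and every sequence $i_1,\dots,i_s$, at most $s/2$ positions are ties.*

*Proof.* Fix the sequence and the entries of $w$ on it, and reveal uniformly random weights $a_{i_1},a_{i_2},\dots$ in this order. A tie at position $j$ with $w$-value $t$ means that, among the points of $w$-value $t$, the minimum weights for $z_{i_j}=0$ and for $z_{i_j}=1$ coincide. Given the earlier weights, this determines $a_{i_j}$. So the conditional probability of a tie is at most $W/A$.

There are at most $(3nc)^s$ choices for the sequence and the entries of $w$, and at most $2^s$ sets of positions. Hence the property fails with probability at most
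$$\sum_{s\ge1}(6nc)^s(W/A)^{s/2}=\sum_{s\ge1}3^{-s}=\tfrac12 .\qquad∎$$

**Lemma 5.** *Let $a$ have the property of Lemma 4, let $w\in\{-c,\dots,c\}^n$, and let $Z$ be the set of light points in $\{0,1\}^n$ with a given $w$-value. Then $|Z|\le4W^3$.*

*Proof.* Let $\mathbf x$ be uniform on $Z\neq\emptyset$, and let $H$ denote entropy. We first use the rectangle argument of communication complexity. Let $P\subseteq[n]$ have complement $\bar P$. If $x,x'\in Z$ have the same $w$-value on $P$, then their weights on $P$ agree by lightness, so $(x_P,x'_{\bar P})\in Z$. Thus $\mathbf x_P$ and $\mathbf x_{\bar P}$ are independent given $w_P^\top\mathbf x_P$, which implies
$$H(\mathbf x_P)+H(\mathbf x_{\bar P})-H(\mathbf x)\le\log W.\tag{3}$$

Next, we claim that every random point $\mathbf y$ with values in $Z$ satisfies
$$H(\mathbf y)\le\tfrac12\sum_{i=1}^nH(\mathbf y_i).\tag{4}$$
Order the coordinates by non-increasing $H(\mathbf y_i)$. The last position in which two points of $Z$ differ is a tie. Hence $\mathbf y$ is determined by its entries at the ties. By Lemma 4, the $l$-th tie is at position $2l$ or later, and (4) follows from subadditivity.

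We now condition on random coordinates, as in correlation rounding [12]. Let $\varphi(j)$ be the average of $H(\mathbf x_P)$ over all $P$ of size $j$. The increments of $\varphi$ are at most 1, and they are non-increasing by submodularity. Let $j\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. Applying (4) to $\mathbf x$ conditioned on $\mathbf x_P$ and averaging gives
$$H(\mathbf x)-\varphi(j)\le\tfrac12(n-j)\bigl(\varphi(j+1)-\varphi(j)\bigr)\le\tfrac12(\varphi(j)+1).$$
So $\varphi(j)\ge(2H(\mathbf x)-1)/3$ for both values of $j$. Averaging (3) over $|P|=\lfloor n/2\rfloor$ yields $H(\mathbf x)\le3\log W+2$. ∎

**Theorem 6.** *For all $n\ge2$ and $c\ge1$, we have $K(n,c)\ge 2^{n-16}/(n^8c^7)$.*

*Proof.* Take $a$ from Lemma 4, and choose $\beta$ such that $Y=\{x\in\{0,1\}^n:a^\top x=\beta+1\}$ has at least $2^n/(nA+1)$ points. Suppose an inequality $w^\top x\le\omega$ of a $c$-formulation of $X^{a,\beta}$ cuts off $x\in Y$. Then all points with the same $w$-value are infeasible, so $x$ is light. By Lemma 5, the inequality cuts off at most $4W^4$ points of $Y$. Since $4W^4(nA+1)\le2^{16}n^8c^7$, the bound follows. ∎

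### 3.2 An Upper Bound via Lattices

For a lattice $L$, let $\rho(L)=\sum_{v\in L}e^{-\pi\|v\|_2^2}$. In this subsection, $\tau:=10(\log s+2)$. We use the reverse Minkowski theorem in the following scaling.

**Theorem 7** (Regev and Stephens-Davidowitz [13]). *Let $L\subseteq\mathbb R^s$ be a lattice with $\det L'\ge\tau^{\operatorname{rank}L'}$ for every sublattice $L'$. Then $\rho(L)\le3/2$.*

A standard splitting argument extends this to arbitrary lattices.

**Lemma 8.** *Every lattice $L\subseteq\mathbb R^s$ has a sublattice $L'$ with $\rho(L)\le\frac94\,\tau^{2\operatorname{rank}L'}/\det L'$.*

*Proof.* Let $L'$ minimize $\det L'/\tau^{\operatorname{rank}L'}$, and let $\kappa$ be its rank. Then $L'$ is primitive, and the projection $L/L'$ orthogonal to $L'$ satisfies the assumption of Theorem 7. By Poisson summation, shifting a lattice does not increase its Gaussian mass. Hence $\rho(L)\le\rho(L')\rho(L/L')\le\frac32\rho(L')$.

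A primitive sublattice of rank $r$ of the dual $(L')^*$ has determinant $\det L''/\det L'$ for some $L''\subseteq L'$ of rank $\kappa-r$. By minimality, this is at least $\tau^{-r}$. So Theorem 7 applies to $\tau^2(L')^*$, and Poisson summation gives
$$\rho(L')\le\rho(\tau^{-2}L')=\frac{\tau^{2\kappa}}{\det L'}\,\rho(\tau^2(L')^*)\le\frac32\cdot\frac{\tau^{2\kappa}}{\det L'}.\qquad∎$$

The next lemma is the dichotomy mentioned in the introduction. Its proof starts with the Fourier method for concentration functions, see Halász [4].

**Lemma 9.** *Let $a\in\mathbb Z^n_{>0}$, $\beta\in\mathbb R$, $t>0$, $s\in[n]$, and $\mu=\lfloor n/s\rfloor/\tau^4$. Suppose that at least $2^{n-s}$ binary points satisfy $|a^\top x-\beta|\le t$. Then there are $S\subseteq[n]$ of size $s$ and a lattice $M\subseteq\mathbb Z^S$ of some rank $\kappa$ with*
$$\det M\cdot\max\{1,\operatorname{dist}(a_S,\operatorname{span}M)/t\}\le2^{s+6}\mu^{-\kappa/2}.$$

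*Proof.* Let $\mathbf x$ be uniform on $\{0,1\}^n$. Fourier inversion gives
$$2^{-s}\le e^\pi\,\mathbb E\,e^{-\pi(a^\top\mathbf x-\beta)^2/t^2}\le e^\pi t\int_{\mathbb R} e^{-\pi t^2\theta^2}\prod_{i=1}^n|\cos(\pi\theta a_i)|\,d\theta .$$
We have $|\cos\pi u|\le e^{-\pi\operatorname{dist}(u,\mathbb Z)^2}$. Take $m=\lfloor n/s\rfloor$ disjoint index sets of size $s$, and apply Hölder's inequality to the corresponding factors. For one of these sets $S$, we obtain
$$2^{-s}\le e^\pi\sum_{p\in\mathbb Z^S}t\int_{\mathbb R} e^{-\pi(t^2\theta^2+m\|\theta a_S-p\|_2^2)}\,d\theta=e^\pi\gamma\,\rho(\sqrt m\,T\mathbb Z^S).$$
Here $\gamma=t/\sqrt{t^2+m\|a_S\|_2^2}$, and $T$ is the linear map that scales the direction of $a_S$ by $\gamma$ and fixes its orthogonal complement.

Since $\frac94e^\pi<2^6$, Lemma 8 yields $M\subseteq\mathbb Z^S$ with $\det(TM)\le2^{s+6}\gamma\mu^{-\kappa/2}$. Let $\sin\psi=\operatorname{dist}(a_S,\operatorname{span}M)/\|a_S\|_2$. Then
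$$\det(TM)=\det M\cdot\sqrt{\sin^2\psi+\gamma^2\cos^2\psi}\ge\det M\cdot\max\{\gamma,\sin\psi\}.$$
The claim follows from $\gamma\le t/\|a_S\|_2$. ∎

**Theorem 10.** *Let $\varepsilon\in(0,\frac12)$ be fixed and $n$ be sufficiently large. Then*
$$K(n,c)\le2^{n+10}\log^3(2c)/c^{\lambda}$$
*holds with $\lambda=1$ if $c\le2^{n^{1/2-\varepsilon}}$, and with $\lambda=\varepsilon$ if $c\le2^{n^{1-\varepsilon}}$.*

*Proof.* Let $s=\lfloor\lambda\log(c/(3\log^3(2c)))\rfloor-6$. It suffices to show $K(n,c)\le2^{n-s+1}$, and we may assume $s\ge1$. Since $s\le\log c$, we have $\mu\ge(s+1)^\lambda$ in both cases for large $n$.

Given $X^{a,\beta}$, put $\beta'=\beta+\frac12$. Let $t>0$ be minimal such that at least $2^{n-s}$ binary points satisfy $|a^\top x-\beta'|\le t$, and take $S$ and $M$ from Lemma 9. Write $a_S=a'+a''$ with $a'\in\operatorname{span}M$ and $a''\perp M$, and let $b\in\mathbb Z^S$ be nearest to $(2s/t)a''$. Define $\alpha$ by $\alpha_S=a'+\frac t{2s}b$ and $\alpha_i=a_i$ for $i\notin S$.

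Then $\|\alpha-a\|_1\le t/4$. Hence $\alpha^\top x\le\beta'+t/2$ is valid for $X^{a,\beta}$ and cuts off all binary points with $a^\top x\ge\beta'+t$. Fewer than $2^{n-s}$ infeasible points remain, and we remove them by no-good cuts.

It remains to check that Lemma 3 applies to $\alpha$. The vector $\alpha_S$ lies in the span of $M+\mathbb Zb$. This lattice has rank at most $\kappa+1$ and determinant at most
$$\det M\cdot\max\{1,\|b\|_2\}\le3s\,2^{s+6}\mu^{-\kappa/2}.$$
Moreover, $\mu^{\kappa/2}\le2^{s+6}$, because $\det M\ge1$. So the coefficient bound required by Lemma 3 is at most
$$3(s+1)^3\,2^{s+6}\Bigl(\frac{s+1}{\mu}\Bigr)^{\kappa/2}\le3(s+1)^3\,2^{s+6}\mu^{(1/\lambda-1)\kappa/2}\le3(s+1)^3\,2^{(s+6)/\lambda}\le c.\qquad∎$$

Theorem 6 and the geometric mean of the bounds in (1) and Theorem 10 give our first main result.

**Corollary 11.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for all large $n$ and all $c\le2^{n^{1-\varepsilon}}$,*
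$$2^n/(nc)^9\le K(n,c)\le2^n/(nc)^{\gamma}.$$

## 4 A Strict Hierarchy of Coefficient Bounds

The weights in Theorem 6 are much larger than $c$, and the theorem is void for $c\ge2^{n/7}$. We now construct knapsack sets with weights at most $c+1$.

The idea is to use comparisons between subset sums that force a coefficient of size $c+1$. An inequality can escape such comparisons by fixing variables, as in Lemma 3. We treat fixed variables as erased symbols and protect the weights by an erasure code, so that every comparison can be expressed in the remaining variables.

### 4.1 Forcing and Protecting Large Weights

**Theorem 12** (Alon and Vũ [2]). *There are invertible matrices in $\{0,1\}^{h\times h}$ whose inverses have an entry of absolute value $h^{(1/2-o(1))h}$ as $h\to\infty$.*

**Lemma 13.** *Let $\eta\in(0,\frac12)$, let $N$ be sufficiently large, and put $h=\lfloor N/\log^2N\rfloor$. For every real $L$ with $1\le L\le N^{(1/2-\eta)N}$ there are $z\in\mathbb R^N$, $p\in[N]$, and $\mathcal V\subseteq\{0,\pm1,\pm2\}^N$ such that*

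1. *$z^\top v=1$ for all $v\in\mathcal V$, and $e_p\in\operatorname{cone}\mathcal V$;*
2. *$L/3<z_p\le L$ and $\|z\|_1\le3z_p$;*
3. *each $v\in\mathcal V$ is supported on an interval of at most $h+1$ indices;*
4. *$z_i=0$ for $i>p$, and $\mathcal V$ spans $\mathbb R^{[p]}$.*

*Proof.* Take $B$ from Theorem 12. Permute its columns such that the last row of $B^{-1}$ has the largest 1-norm $\Lambda$, and negate rows of $B$ to make this row non-negative. Then $e_h$ is a conic combination of the rows of $B$, and $\zeta=B^{-1}\mathbb 1$ satisfies $\zeta_h=\|\zeta\|_\infty=\Lambda$. Moreover, $h^{(1/2-o(1))h}\le\Lambda\le h!$.

Start with $z=(1)$ and $\mathcal V=\{e_1\}$, and let $p$ always denote the last index. We use two steps.

- A *long step* appends $(z_p+1)\zeta$ to $z$. For each row of $B$, placed on the new coordinates, it adds this row minus $e_p$ to $\mathcal V$.
- A *short step* appends $2z_p+1$ to $z$ and adds $e_{p+1}-2e_p$ to $\mathcal V$.

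Both preserve Properties 1, 3, and 4. Take long steps as long as the last entry stays at most $L/N^2$, and then short steps as long as it stays at most $L$. At the end, $z_p>L/3$.

The long steps use at most $h\log L/\log\Lambda\le(1-2\eta+o(1))N$ coordinates, and there are at most $\log(2\Lambda N^2)=o(N)$ short steps. So $p\le N$, and we pad $z$ with zeros. The entries from long steps contribute at most $L/N\le z_p$ to $\|z\|_1$. The other entries at least double each time and contribute at most $2z_p$. ∎

The next lemma uses expander codes, see Sipser and Spielman [16]. We need a decoding procedure that keeps integer entries bounded and is linear in expectation. For a finite set $G$, we view $v\in\mathbb R^{[k]\times G}$ as $k$ *blocks* $v_i\in\mathbb R^G$.

**Lemma 14.** *For every $\eta\in(0,1)$ there are $\Delta,\tau>0$ such that, for all large $k$, there is a family $\mathcal C$ of at most $\eta k$ subsets of $[k]$, each of size at most $\Delta$, with the following property. Fix $G$ and $T\subseteq[k]$ with $|T|\le\tau k$. Then every $v\in\mathbb Z^{[k]\times G}$ with $\max_i\|v_i\|_1\le8$ has a random* repair *$\tilde v$ such that*

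1. *$\tilde v-v$ is a signed sum of at most $12|T|$ vectors $\chi^C\otimes e_g$ with $C\in\mathcal C$ and $g\in G$;*
2. *$\tilde v_i=0$ for $i\in T$, and $\|\tilde v_i\|_1\le24$ for all $i$;*
3. *$\mathbb E\tilde v=\Pi v$, where $\Pi$ is a linear map independent of $v$ that fixes all vectors vanishing on $T$.*

*Proof.* Take 16 independent random partitions of $[k]$, each assigning the elements independently to $r=\lfloor\eta k/32\rfloor$ classes. A fixed set of size $s$ meets fewer than $14s$ classes with probability at most $2^{16s}(s/r)^{2s}$. For small $\tau$,
$$\sum_{1\le s\le\tau k}(ek/s)^s\,2^{16s}(s/r)^{2s}<1.$$
So we may assume that every set of size $s\le\tau k$ meets at least $14s$ classes, and hence meets at least $12s$ classes exactly once. If the set is nonempty, one of its elements therefore lies in 12 classes that avoid its other elements.

This property survives splitting the classes into as few pieces of size at most $\Delta=\lceil32/\eta\rceil$ as possible. Let $\mathcal C$ consist of the at most $16r+16k/\Delta\le\eta k$ pieces, counted with multiplicity. Every element lies in 16 of them.

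Order $T$ as $t_1,t_2,\dots$ such that $t_j$ lies in a family $\mathcal C_j$ of 12 members of $\mathcal C$ that avoid all later elements. These families are disjoint. Starting from $v$, process $j=|T|,\dots,1$ as follows. Write the current block $t_j$ as a sum of at most 12 signed unit vectors $u$, assign them injectively and uniformly at random to sets $C\in\mathcal C_j$, and subtract the vectors $\chi^C\otimes u$.

This is possible because block $t_j$ has previously been changed only through its four sets outside $\mathcal C_j$, each used at most once. The step clears block $t_j$ and does not affect blocks cleared before. Properties 1 and 2 follow. In conditional expectation, the step subtracts $\frac1{12}\sum_{C\in\mathcal C_j}\chi^C$ tensored with the current block $t_j$. This is a linear operation, which proves Property 3. ∎

Consider the space of all $y\in\mathbb R^k$ orthogonal to every $\chi^C$, $C\in\mathcal C$. Choose a maximal minor of largest absolute value in a basis matrix of this space. By Cramer's rule, we obtain $I\subseteq[k]$ and a basis $(f^i)_{i\in I}$ with
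$$|I|\ge(1-\eta)k,\qquad (f^i)_I=e_i,\qquad\|f^i\|_\infty\le1.\tag{5}$$
In particular, the vectors $\chi^C$ and $e_i$, $i\in I$, together span $\mathbb R^k$.

### 4.2 Separations of Nearly Maximum Size

The following criterion extracts a small integer vector from a small formulation. We write $h_2$ for the binary entropy function.

**Lemma 15.** *Let $\gamma\in(0,\frac12)$ and $R\in\mathbb Z_{>0}$, and let $r\ge4R/\gamma$ be even. For every* type *$t\in\{0,\dots,M\}$ take $r$ items of weight $a_t\in\mathbb Z$, and let $X$ be the feasible set for the capacity $\beta=ra_0+\frac r2\sum_{t\ge1}a_t-1$. Suppose that*
$$\operatorname{rc}_c(X)<2^{(1-h_2(\gamma))Mr}(r+1)^{-M}.\tag{6}$$
*Then there are $S\subseteq[M]$ with $|S|\ge\gamma M/2$ and $\mu\in\mathbb Z^{\{0\}\cup S}$ with $\mu_0=c$ such that*
$$a^\top u\ge1\ \Longrightarrow\ \mu^\top u\ge1\qquad\text{for all }u\in\mathbb Z^{\{0\}\cup S}\text{ with }u_0\ge0,\ \|u\|_\infty\le R.\tag{7}$$

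*Proof.* Let $Y$ consist of the points that select all items of type 0 and half of the items of each other type. They have weight $\beta+1$, and $|Y|\ge2^{Mr}(r+1)^{-M}$. By (6), some valid integral inequality $w^\top x\le\omega$ with $\|w\|_\infty\le c$ cuts off more than $2^{h_2(\gamma)Mr}\ge\sum_{j\le\gamma Mr}\binom{Mr}{j}$ of them. By the Sauer–Shelah lemma [14, 15], these points realize all binary patterns on some set of more than $\gamma Mr$ items.

Let $S$ be the set of types with at least $\gamma r/2\ge2R$ items in this set. Then $|S|\ge\gamma M/2$. For $t\in S$, sort $2R$ of these items by their coefficients in $w$, and let $\mu_t$ be the $R$-th smallest coefficient.

Given $u$, define a ternary vector $d$ on the items. It is $+1$ on $u_0$ items of type 0. For $t\in S$, it is $+1$ on $u_t$ items of the lower half if $u_t>0$, and $-1$ on $|u_t|$ items of the upper half if $u_t<0$. Then $w^\top d\le\mu^\top u$. Some point $x\in Y$ that is cut off makes $x-d$ binary. If $a^\top u\ge1$, then $x-d\in X$, so $w^\top d\ge1$. ∎

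**Theorem 16.** *For every $\delta>0$ there is $\varepsilon>0$ such that the following holds for all large $n$. For every positive integer $c\le n^{\varepsilon n}$, some knapsack set $X$ with $n$ items and weights in $[c+1]$ has $\operatorname{rc}_c(X)\ge2^{(1-\delta)n}$.*

*Proof.* We choose weights for which the conclusion of Lemma 15 is false. Since $S$ may be a small fraction of the types, we add a second layer of encoding in the manner of Alon et al. [1].

*Parameters.* Fix $\gamma\in(0,\frac12)$ with $h_2(\gamma)\le\delta/3$, and apply Lemma 14 with $\eta=\frac14$ and $|G|=1$. Choose $d\ge2$ with $(1-\tau)^{d\gamma/4}<\frac14$. A random choice and a union bound over pairs of subsets of $[k]$ give indices $i(j,l)\in[k]$, for $j\in[k]$ and $l\in[d]$, such that
$$\bigl|[k]\setminus\{i(j,l):j\in J,\ l\in[d]\}\bigr|\le\tau k\qquad\text{whenever }|J|\ge\gamma k/4.\tag{8}$$

Let $Q=\lceil4d/\gamma\rceil$ and $q=(Q!)^2$. Consider the Vandermonde matrices $V=(\xi^{l-1})_{\xi,l}$ on $d$ distinct points $\xi\in[Q]$. Let $D\ge dQ^d$ be a multiple of all their determinants, and let $C_0$ be $d$ times the largest absolute entry of the integer matrices $DV^{-1}$.

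The non-zero types are the $M=kQ^2$ triples $(j,\xi,o)\in[k]\times[Q]^2$. Put
$$C_1=24C_0D,\quad E=(Q+1)!\,C_1M,\quad C_2=Q!\Bigl\lceil\frac{28E}{\gamma k}\Bigr\rceil,\quad R=2q(qC_1+C_2).$$
Note that $R$ does not depend on $k$. Choose an even $r\ge4R/\gamma$ with $\log(r+1)\le\delta r/3$, and let $k$ be maximal with $(M+1)r\le n$. For large $n$, the right-hand side of (6) is at least $2^{(1-\delta)n}$. By Observation 2, it suffices to find weights with $\|a\|_\infty\le c+1$ for which no $S$ and $\mu$ as in Lemma 15 exist. We always set $a_0=c+1$.

*Small $c$.* If $c+1<8E$, give all other types weight 1. Then (7) implies $\mu_t\ge1$ for $t\in S$. Since $R|S|\ge c$, there is an admissible $u$ with $u_0=1$ whose other entries are non-positive and sum to $-c$. It has $a^\top u=1$ and $\mu^\top u\le0$, contradicting (7).

*The weights.* Now let $c+1\ge8E$, and define $L\ge1$ by $3L+1=(c+1)/(2E)$. Identify the set $I$ from (5) with $[N]$. As $N=\Omega(n)$, we have $L\le N^{N/4}$ if $\varepsilon$ is small. Take $z$, $p$, and $\mathcal V$ from Lemma 13, and let $y=\sum_{i\in I}z_if^i$. Then $y_I=z$ and $\|y\|_\infty\le3z_p$, and every repair satisfies $y^\top\tilde v=y^\top v$. Define
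$$\hat y_0=3z_p+1,\qquad\hat y_{j\xi o}=\frac1D\sum_{l=1}^d\xi^{l-1}y_{i(j,l)},\qquad\theta=\frac{c+1}{\hat y_0}\in[2E,6E],$$
$$a_{j\xi o}=1+Q!\bigl(\lfloor\theta\hat y_{j\xi o}/Q!\rfloor+o\bigr).$$
For $t\neq0$, we have $|\hat y_t|\le3z_p$ and $|a_t-\theta\hat y_t|\le(Q+1)!$. Hence $|a_t|\le c+1-\theta+(Q+1)!\le c+1$.

Assume that $S$ and $\mu$ are as in Lemma 15. Call $u\in\{0,1\}\times\mathbb Z^S$ *moderate* if $\|u\|_\infty\le C_1$. Such vectors satisfy
$$|a^\top u-\theta\,\hat y^\top u|\le E.\tag{9}$$

*Decoding.* Let $J$ be the set of all $j$ for which $S$ contains at least $dQ$ types $(j,\cdot,\cdot)$. Then $|J|\ge\gamma k/4$. Let $T$ be the set on the left of (8). All repairs refer to this set.

For $i\notin T$, fix $j\in J$ and $l$ with $i=i(j,l)$, and pick $d$ types $(j,\xi,\cdot)\in S$ with distinct $\xi$. Row $l$ of $DV^{-1}$ gives a vector $\Gamma e_i\in\mathbb Z^S$ with $\hat y^\top\Gamma e_i=y_i$. Extend $\Gamma$ linearly to all $v$ vanishing on $T$. Each $j$ is used at most $d$ times, so $\|\Gamma v\|_\infty\le C_0\|v\|_\infty$. In particular, $\Gamma\tilde v$ is moderate for every repair, and $\hat y^\top\Gamma\tilde v=y^\top v$.

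For each $j\in J$, the set $S$ also contains two types $(j,\xi,o)$ and $(j,\xi,o')$ with $o<o'$. The vector
$$u^j=\frac{Q!}{o'-o}\,(e_{j\xi o'}-e_{j\xi o})$$
has $a^\top u^j=q$. For an integer $s$ with $|s|\le7E$, let $U(s)$ be $\operatorname{sign}(s)$ times a sum of $|s|$ vectors $u^j$, spread evenly over $J$. Then $a^\top U(s)=qs$ and $\|U(s)\|_\infty\le C_2$. By the choice of $R$, all vectors to which we apply (7) below are admissible.

Let $g=\min_{j\in J}\mu^\top u^j\ge1$, attained by $u^*$.

*Claim: $g\ge q$.* Suppose that $g<q$. Applying (7) to $(g+1)u^*-gu^j$ shows $\mu^\top u^j=g$ for all $j\in J$. Thus $\mu^\top U(s)=gs$.

Let $u$ be moderate with $u_0=0$ and $\hat y^\top u\in\{0,1\}$. By (9), the vector $u'=qu-U(a^\top u)$ is defined, and $a^\top u'=0$. Applying (7) to $u^*\pm gu'$ gives $|\mu^\top u'|<1$, so $\mu^\top u'=0$. In other words, $\phi=q\mu-ga$ is orthogonal to $u$.

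This applies to $u=\Gamma\tilde v$ if $v\in\mathcal V$, if $v=e_i$ with $i\in I$ and $i>p$, and if $v=\chi^C$ with $C\in\mathcal C$. These vectors $v$ span $\mathbb R^k$. Taking expectations yields $\phi^\top\Gamma\Pi=0$, and hence $\phi^\top\Gamma e_i=0$ for all $i\notin T$.

Now take $t=(j,\xi,o)\in S$ with $j\in J$. The vector $De_t-\sum_l\xi^{l-1}\Gamma e_{i(j,l)}$ is moderate and orthogonal to $\hat y$. Therefore $\phi_t=0$, that is, $q\mu_t=ga_t$. But $a_t\equiv1\pmod{Q!}$ is coprime to $q$, so $q$ divides $g$. This contradiction proves the claim.

*The largest coefficient.* Let $u$ be moderate with $\hat y^\top u=1$. By (9), $s=a^\top u\in[E,7E]$. Applying (7) to $qu-U(s-1)$ gives $q\mu^\top u\ge1+(s-1)q$. By integrality, $(\mu-a)^\top u\ge0$.

Use this for $u=\Gamma\tilde v$ with $v\in\mathcal V$, and take expectations. The linear form $\psi(v)=(\mu-a)^\top\Gamma\Pi v$ is then non-negative on $\mathcal V$, and hence at $e_p$. Using it for $u=e_0-\Gamma\tilde v$ with $v=3e_p$ gives
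$$\mu_0-a_0\ge3\psi(e_p)\ge0.$$
This contradicts $\mu_0=c$ and $a_0=c+1$. ∎

**Corollary 17.** *For a sequence $c=c(n)$, we have $K(n,c)=2^{n-o(n)}$ if and only if $\log c=o(n\log n)$. In this case, the size $2^{n-o(n)}$ is already attained with weights in $[c+1]$.*

*Proof.* Sufficiency is Theorem 16. If $c\ge n^{\gamma n}$ for some fixed $\gamma\in(0,1)$ and infinitely many $n$, then (2) gives $K(n,c)\le2^{n-\lfloor\gamma n\rfloor}$ for all large such $n$. ∎

### 4.3 Separations for Nearly Maximum Coefficients

The construction above spends most items on copies, which limits $c$. To extend the hierarchy, we replace the copies by a gadget with little redundancy.

Let $q\ge96$, $G=[q]^{48}$, and $b=|G|$. A *line* is the characteristic vector of $q$ points of $G$ that differ in only one coordinate, its *direction*. There are fewer than $b$ lines.

**Lemma 18.** *For every $u\in\mathbb Z^G$ with $\|u\|_1\le24$, there is a signed sum $\ell$ of fewer than $b$ lines such that $\ell-u\in\{0,1\}^G$.*

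*Proof.* Write $u=\sum_j\sigma_je_{g_j}$ with at most 24 terms and $\sigma_j=\pm1$. At most 23 coordinates suffice to distinguish the distinct points among the $g_j$. From the other coordinates, choose distinct directions $\alpha_j$ and one further direction $\alpha$. Let $\ell_j$ be the line through $g_j$ in direction $\alpha_j$.

Any two points in the combined list of the supports of the vectors $\ell_j-e_{g_j}$ differ in a distinguishing coordinate or in some $\alpha_j$. Hence $u'=u-\sum_j\sigma_j\ell_j$ is ternary, and no line in direction $\alpha$ meets its support twice. Let $x$ be the sum of the lines in direction $\alpha$ through the points where $u'=1$. Then $x-u'$ is binary, so we can take $\ell=x+\sum_j\sigma_j\ell_j$. It has at most $24q+24<b$ terms. ∎

**Theorem 19.** *For every $\delta\in(0,\frac12)$ there is $\varepsilon>0$ such that the following holds for all large $n$. For every positive integer $c\le n^{(1/2-\delta)n}$, some knapsack set $X$ with $n$ items and weights in $[c+1]$ has $\operatorname{rc}_c(X)\ge2^{\varepsilon n}$.*

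*Proof.* Let $\eta=\delta/3$, $q=\lceil48/\eta\rceil$, and $k=\lfloor(n-1)/(b+2)\rfloor$. Apply Lemma 14, and decrease $\tau$ such that $12\Delta\tau\le1/(1152b)$. We use one item of weight $a_0=c+1$, $k$ *pairs* of items of weight 1, and $k$ blocks of items indexed by $G$. The capacity is $\beta=c+k$.

*The weights.* If $c+1<k/3$, all block weights are zero. Otherwise, define $L\ge1$ by $3L+1=12(c+1)/k$. For $g\in J:=[q-1]^{48}$, let $h^g=\bigotimes_{\alpha=1}^{48}(e_{g_\alpha}-e_q)$. This vector is ternary, is orthogonal to all lines, and equals $e_g$ on $J$.

With $I$ from (5), we have $N:=|I||J|\ge(1-3\eta)n$, and thus $L\le N^{(1/2-\eta)N}$, for large $n$. Identify $[N]$ with $I\times J$ by listing the sets $I\times\{g\}$ consecutively, always in the same order of $I$. Take $z$, $p$, and $\mathcal V$ from Lemma 13. Each $v\in\mathcal V$ then has $o(k)$ non-zero entries, at most one per block. Define
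$$y=\sum_{(i,g)\in I\times J}z_{ig}\,f^i\otimes h^g,\qquad\theta=\frac{c+1}{3z_p+1}\in\Bigl[\frac k{12},\frac k4\Bigr],\qquad a_i=\sum_{g\in J}\lfloor\theta y_{ig}\rfloor\,h^g\quad(i\in[k]).$$
The vector $y$ equals $z$ on $I\times J$, and repairs preserve inner products with $y$. Moreover, $\|y\|_\infty\le3z_p$ and $\|a_i-\theta y_i\|_\infty\le b$. Hence all weights have absolute value at most $c+1$ for large $n$.

*Erased factors.* Let $Y$ consist of the points that select item 0, exactly one item of each pair, and a line or nothing in each block. This is a product of $2k$ factors, each with at most $b$ choices. All its points have weight $\beta+1$.

Suppose a valid integral inequality $w^\top x\le\omega$ cuts off more than a fraction $2k(1-1/b)^{\tau k-1}$ of $Y$. We show that $w_0\ge c+1$. Since $k=\Omega(n)$, the theorem then follows from Observation 2.

Let $x^*$ maximize $w^\top x$ over $Y$, and put $\sigma=w^\top x^*-\omega-1\ge0$. Call a factor *erased* if its contribution to $w^\top x$ varies by more than $\sigma/2$, and fix a minimizing choice in each erased factor. A point that is cut off makes at most one of these choices. With $t\ge1$ erased factors, such points form a fraction of at most $t(1-1/b)^{t-1}$. Hence at most $\tau k$ factors are erased. Let $T$ be the set of erased blocks.

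On a block outside $T$, every line has $w$-value at most $\sigma/2$ in absolute value. In each pair, the item selected by $x^*$ has coefficient at least $\sigma+1$, because removing it makes $x^*$ feasible. If the pair is not erased, its other item therefore has coefficient at least $1+\sigma/2$. There are at least $k/2$ such *spare* items.

*Comparisons.* Let $u$ be an integer vector on item 0 and the blocks, with $u_0\in\{0,1\}$. Assume that it has $\nu$ non-zero blocks, all outside $T$ and of 1-norm at most 24, and that $s=a^\top u$ satisfies $\max\{1,b\nu\}\le s\le k/2$. We claim that
$$(w-a)^\top u\ge0.\tag{10}$$
Modify $x^*$ as follows. Remove item 0 if $u_0=1$, replace each block with $u_i\ne0$ by $\ell_i-u_i$ from Lemma 18, and add $s-1$ spare items. The new point has weight $\beta$, so it satisfies $w^\top x\le\omega$. As $\ell_i-x_i^*$ is a signed sum of at most $b$ lines, we get
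$$w^\top u\ge1+\sigma-\frac{b\nu\sigma}2+(s-1)\Bigl(1+\frac\sigma2\Bigr)=s+\frac\sigma2(s+1-b\nu)\ge s.$$

*The largest coefficient.* If $c+1<k/3$, then (10) with $u=e_0$ gives $w_0\ge c+1$. Otherwise, let $u=\tilde v$ with $v\in\mathcal V$, or $u=e_0-\tilde v$ with $v=3e_p$. In both cases,
$$\nu\le o(k)+12\Delta\tau k\le \frac{k}{576b}\qquad\text{and}\qquad|a^\top u-\theta|\le24b\nu\le \frac k{24}.$$
So (10) applies. Taking expectations, the linear form $\psi(v)=(w-a)^\top\Pi v$ is non-negative on $\mathcal V$, and $w_0-a_0\ge3\psi(e_p)\ge0$. ∎

The constant $\frac12$ cannot be increased, since (2) shows that one inequality suffices for $c\ge(n+1)^{(n+3)/2}$.

## 5 Conclusion

We determined the worst-case size of knapsack formulations in the original space to be $2^n/(nc)^{\Theta(1)}$ for coefficient bounds $c\le2^{n^{1-\varepsilon}}$. For larger bounds, the size stays at $2^{n-o(n)}$ exactly as long as $\log c=o(n\log n)$. Moreover, for large $n$ and every $c\le n^{(1/2-\delta)n}$, raising the bound from $c$ to $c+1$ can replace exponentially many inequalities by one.

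Several questions remain open. For $c\le2^{n^{1/2-\varepsilon}}$, our bounds place the exponent of $c$ between 1 and 7. Is it equal to 1? For $c=n^{\gamma n}$ with $0<\gamma<\frac12$, the ratio $\log K(n,c)/n$ is bounded away from 0 and 1 for large $n$, but we do not know its limit behavior. Finally, it would be interesting to find explicit weights that attain the bound of Theorem 6.
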